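# Uniqueness of mean-variance efficient generation portfolios under a random merit order: exact conditions over all load curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean-variance peak-load pricing problem in which capacities are chosen before the merit order is known. Load is deterministic. Operating costs have finite variances, and non-trivial combinations of their differences have no atoms.

For $n$ technologies and a given horizon and total energy, the efficient portfolio is unique for every load curve and all positive investment costs if and only if risk aversion does not exceed an explicit threshold. For correlated Gaussian costs, single-technology portfolios determine this threshold. For independent Gaussian costs, the condition reduces to $n$ inequalities.

For two technologies whose order can reverse, we treat every positive level of risk aversion. We characterize overcapacity exactly, and we determine for which unequal investment costs the optimum is unique for every load curve. The results extend and correct the uniqueness propositions of Sunderkötter and Weber (2011).

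*Keywords: peak-load pricing, mean-variance portfolio theory, merit order risk, overcapacity*

*JEL-Classification: C61, G11, L94*

## 1. Introduction

A power plant operates for decades, and fuel and carbon prices may change its rank in the merit order several times during that period. Capacity planning therefore has to weigh investment costs against operating costs whose level and order are both uncertain. Before an efficient fuel mix is used as a policy benchmark, one should know whether the model singles out one such mix.

Classical peak-load pricing takes the merit order as given (Crew et al., 1995). Mean-variance analysis has been applied to the fuel mix by Roques et al. (2008), among others. Sunderkötter and Weber (2009) combine the two approaches for $n$ technologies in a fixed order. With optimal second-stage decisions, the mean-variance criterion is computationally intractable in general (Ahmed, 2006). Van Mieghem (2007) studies it for networks with uncertain demand.

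The closest work is Sunderkötter and Weber (2011), henceforth SW, whose model we adopt. They allow the order of two technologies to reverse. Their Propositions 2.3 and 2.6 state sufficient conditions for a unique diversified optimum, without and with possible overcapacity. We replace these by necessary and sufficient conditions:

- **Any number of technologies.** We find the exact level of risk aversion up to which the optimum is unique for all load curves with a given horizon and energy and for all positive investment costs (Proposition 2.1). For Gaussian costs it takes a simple form (Proposition 2.2).
- **Two technologies at any positive risk aversion.** We give an exact test for overcapacity, under which the optimum is always unique (Proposition 3.1). For given unequal investment costs, we decide whether uniqueness holds for all load curves (Proposition 3.3). It follows that the conditions of SW do not ensure uniqueness.

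The main outside tool is a Gaussian correlation inequality of Hargé (2004).

Section 2 sets up the model and derives the threshold. Section 3 treats two technologies, Section 4 applies the results to the German calibration of SW, and Section 5 concludes. Proofs are collected in Appendix B.

## 2. Modelling efficient portfolios of $n$ technologies given a random merit order

### 2.1. The portfolio problem

A *load curve* is a continuous, strictly decreasing function $D:[0,T]\to[0,\infty)$. Its peak is $\bar D=D(0)$ and its energy is $Q=\int_0^T D(t)\,dt$. The horizon $T$ and the energy $Q$ are fixed throughout, while the peak may vary. We call $D$ *smooth* if $D(T)>0$ and $D$ is infinitely differentiable with $D'<0$.

Technology $u\in N=\{1,\dots,n\}$, $n\ge2$, has investment cost $a_u>0$, capacity $K_u$ and random operating cost $c_u$. We make one standing assumption:

**(C)** The vector $c$ has finite second moments, and $b\cdot c$ has no atoms whenever $b\ne0$ and $\sum_u b_u=0$.

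Any square-integrable distribution with a joint density satisfies (C).

Once $c$ is observed, load is served exactly and at least cost. Let $V(K)$ be the resulting operating cost, and write $K(S)=\sum_{u\in S}K_u$. For risk aversion $A>0$ the problem is

$$
\min_K\; L(K)=a\cdot K+\mathbf E[V(K)]+\frac A2\operatorname{Var}[V(K)]
\quad\text{s.t.}\quad K\ge0,\quad K(N)\ge\bar D. \tag{1}
$$

Global minimizers are called *efficient*. A portfolio has *overcapacity* if $K(N)>\bar D$. For $n=2$, this is problem (9)–(12) of SW.

### 2.2. Cost gaps and the value of capacity

Let $\nu$ be the *load distribution*, that is, the image of Lebesgue measure on $[0,T]$ under $D$. Put

$$
R(x)=\nu((x,\infty)),\qquad H(x)=\int(y-x)^+\,\nu(dy).
$$

Thus $H(x)$ is the energy demanded above level $x$. It is convex, with $H'=-R$, $H(0)=Q$ and $H(\bar D)=0$. The function $R$ is continuous, with $R(0)=T$ and $R(\bar D)=0$.

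From now on, $S$ denotes a non-empty proper subset of $N$. Its *cost gap* is

$$
X_S=\Big(\min_{v\notin S}c_v-\max_{u\in S}c_u\Big)^+ .
$$

The gap is positive exactly when the members of $S$ are all cheaper than the other technologies. These others then produce $H(K(S))$. Summation by parts along the merit order gives

$$
V(K)=Q\min_u c_u+\sum_S X_S\,H(K(S)). \tag{2}
$$

This is the greedy formula of Edmonds (1970); see also Lovász (1983). We use it to define $L$ for all $K\ge0$.

Define the *risk-adjusted gap*

$$
p_S(K)=\mathbf E[X_S]+A\operatorname{Cov}[V(K),X_S].
$$

Then $L$ is continuously differentiable, with

$$
\varphi_u(K):=\frac{\partial L}{\partial K_u}=a_u-\sum_{S\ni u}R(K(S))\,p_S(K). \tag{3}
$$

A feasible $K$ is a *KKT point* if there is $\lambda\ge0$ such that $\lambda(K(N)-\bar D)=0$ and $\varphi_u(K)\ge\lambda$ for all $u$, with equality when $K_u>0$. Efficient portfolios exist because $a>0$ and the other terms of $L$ are continuous and bounded. Since the constraints are linear, every local minimizer is a KKT point.

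### 2.3. The threshold for uniqueness

Let $\mathcal K=\{k\in[0,1]^n:k(N)\ge1\}$. The cost of serving one unit of load with capacities $k\in\mathcal K$ is

$$
F_k(c)=\min\{c\cdot y:0\le y\le k,\ y(N)=1\}=\min_uc_u+\sum_SX_S\,(1-k(S))^+ .
$$

Define

$$
\gamma=\max_{S:\,\mathbf E[X_S]>0}\ \max_{k\in\mathcal K}\ \frac{-\operatorname{Cov}[F_k(c),X_S]}{\mathbf E[X_S]}. \tag{4}
$$

This number depends only on the distribution of $c$. The hyperplanes $k(S')=1$ cut $\mathcal K$ into polytopes on each of which $F_k$ is affine in $k$. Hence (4) is a maximum over finitely many vertices, which depend only on $n$.

**Proposition 2.1** (Exact threshold). *Assume (C) and fix $A,T,Q>0$. The following statements are equivalent:*

1. *$AQ\gamma\le1$.*
2. *For every load curve, $L$ is convex on the feasible set.*
3. *For every load curve and every $a>0$, problem (1) has exactly one KKT point.*
4. *For every smooth load curve and every $a>0$, the efficient portfolio is unique.*

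The critical risk aversion is therefore $1/(Q\gamma)$ if $\gamma>0$, and infinite otherwise. Above it, some instances have two global optima.

The mechanism is the known non-monotonicity of mean-variance preferences (Maccheroni et al., 2009): a saving that occurs in states where costs are already low can raise the objective. The usual condition for monotonicity, $1+A(V-\mathbf E[V])\ge0$ almost surely, fails for non-degenerate Gaussian costs at every $A>0$. Proposition 2.1 shows that only its averages against the gaps $X_S$ matter.

Evaluating (3) at $K=\bar De_u$, where $e_u$ is the $u$-th unit vector, also settles diversification. If $AQ\gamma\le1$, the efficient portfolio consists of technology $u$ alone if and only if

$$
a_v-a_u\ \ge\ T\Big(\mathbf E[(c_u-c_v)^+]+AQ\operatorname{Cov}[c_u,(c_u-c_v)^+]\Big)\quad\text{for all }v\ne u. \tag{5}
$$

For larger $A$, condition (5) remains necessary.

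### 2.4. Explicit forms of the threshold

Formula (4) involves mixed portfolios, whose costs are non-linear in $c$. In the following cases they can be discarded.

**Proposition 2.2** (Reduction to single technologies). *Assume (C).*

*(a) If $c$ is Gaussian, with arbitrary correlations, then*

$$
\gamma=\max_{u,S}\frac{-\operatorname{Cov}[c_u,X_S]}{\mathbf E[X_S]}>0 .
$$

*(b) Let the $c_u$ be independent Gaussian variables with variances $\sigma_u^2>0$, and let $c_{(1)}<c_{(2)}$ be the two lowest costs. Then $AQ\gamma\le1$ if and only if*

$$
AQ\,\sigma_u^2\ \le\ \mathbf E\big[c_{(2)}-c_{(1)}\,\big|\,c_u=c_{(1)}\big]\quad\text{for }u=1,\dots,n .
$$

*(c) If $n=2$ and $z=c_2-c_1$ takes both signs with positive probability, then, whatever the distribution,*

$$
\gamma=\max\left\{\frac{-\operatorname{Cov}[c_1,z^+]}{\mathbf E[z^+]},\ \frac{-\operatorname{Cov}[c_2,z^-]}{\mathbf E[z^-]}\right\}.
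$$

*In each of these cases, suppose that $AQ\gamma>1$. Then every load curve is an $L^1$-limit of smooth load curves with the same peak and energy, each of which has at least two efficient portfolios for some $a>0$.*

In case (b), each technology's risk premium $AQ\sigma_u^2$ is compared with its expected cost lead when it ranks first.

## 3. Two technologies at arbitrary risk aversion

In this section $n=2$, condition (C) holds, and $z=c_2-c_1$ takes both signs with positive probability. Write $p_u=p_{\{u\}}$, $\mu_\pm=\mathbf E[z^\pm]$, $\pi_+=\mathbf P(z>0)$ and $\pi_-=\mathbf P(z<0)$.

### 3.1. Overcapacities in efficient portfolios

**Proposition 3.1** (Exact test for overcapacity). *Fix $A>0$, $a>0$ and a load curve. Suppose that some $K=(x,\bar D-x)$ with $0<x<\bar D$ satisfies*

$$
R(K_1)\,p_1(K)>a_1\quad\text{and}\quad R(K_2)\,p_2(K)>a_2. \tag{6}
$$

*Then (1) has exactly one KKT point. It is efficient, contains both technologies and has overcapacity. If no such $x$ exists, then no KKT point has overcapacity.*

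In particular, a local minimum with overcapacity never coexists with another local minimum. SW left this possibility open after their Proposition 2.6.

**Proposition 3.2** (Overcapacity with Gaussian costs). *Let $c$ be Gaussian.*

*(a) No efficient portfolio has overcapacity, for any $A>0$ and any load curve, if*

$$
\pi_-a_1+\pi_+a_2\ \ge\ T(\pi_-\mu_++\pi_+\mu_-). \tag{7}
$$

*(b) For a fixed load curve and fixed $a>0$, no efficient portfolio has overcapacity once $A$ is sufficiently large.*

SW observed numerically that risk aversion works against overcapacity. Part (b) proves that it eventually removes it.

### 3.2. Uniqueness for given investment costs

Let technology 1 be the more capital-intensive one, so that $\Delta=a_1-a_2>0$. Put

$$
\theta_1=\mu_++AQ\operatorname{Cov}[c_2,z^+],\qquad \theta_2=\mu_-+AQ\operatorname{Cov}[c_2,z^-].
$$

**Proposition 3.3** (Classification). *Fix $A,T,Q>0$ and $a_1>a_2>0$.*

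*(a) If $\theta_2\ge0$, the efficient portfolio is unique for every load curve. It contains both technologies if $\Delta<T\theta_1$, and only technology 2 otherwise.*

*(b) If $\theta_2<0$ and $\Delta\ge T(\theta_1-\theta_2)$, then $(0,\bar D)$ is the only efficient portfolio for every load curve.*

*(c) If $\theta_2<0$ and $\Delta<T(\theta_1-\theta_2)$, there is a smooth load curve with at least two efficient portfolios. Neither has overcapacity, and both have $\lambda>0$.*

### 3.3. Comparison with the earlier conditions

Proposition 2.3 of SW asserts uniqueness for all $A>0$ if $a_1>a_2$, $\lambda\ne0$, the cost-efficient and variance-efficient portfolios are diversified, and their condition (42) holds. Their Appendix B.4 uses a version of (42) that differs from the printed one. The following example covers both versions.

Let $z$ be standard normal, let $\varepsilon$ be an independent non-degenerate normal variable, and set

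$$
c_1=\varepsilon-\tfrac1{20}z+\kappa|z|,\quad c_2=c_1+z,\quad AQ=1,\quad a=(0.3\,T,\ 0.1\,T). \tag{8}
$$

**Proposition 3.4** (Counterexample). *For each $\kappa\in\{-\frac7{20},0,\frac7{20}\}$ in (8), there is a smooth load curve with two efficient portfolios, both with $\lambda>0$, for which the cost-efficient and variance-efficient portfolios are diversified. Conditions (48) and (49) of SW hold. Their condition (42) holds as printed for $\kappa=-\frac7{20}$, and in its appendix version for $\kappa=\frac7{20}$.*

Thus the hypotheses of neither Proposition 2.3 nor Proposition 2.6 of SW imply a unique efficient portfolio. The latter proposition correctly asserts uniqueness among solutions of the first-order conditions with $\lambda=0$. Appendix B.3 shows that this holds without (48) and (49).

## 4. Application: coal and CCGT technologies in the German calibration

We take the Gaussian model and the figures in Tables 1 and 3 of SW as given. Technology 1 is hard coal and technology 2 is CCGT. With $T=8760$ hours, $a_1/T=20.54$ and $a_2/T=8.95$ €/MWh.

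### 4.1. Results I: Overcapacity

After division by $T$, the two sides of (7) are as follows, in €/MWh.

| Cost model | $\pi_-$ | Left side | Right side |
|---|---|---|---|
| Mean reversion | 0.0383 | 9.40 | 0.57 |
| Random walk | 0.238 | 11.71 | 5.23 |

SW found no overcapacity at these investment costs for their load curve and the values of $A$ they computed. By Proposition 3.2, there is none for any load curve or any $A>0$.

### 4.2. Results II: Uniqueness

For Gaussian costs,

$$
\theta_2=\pi_-\big(\mathbf E[-z\mid z<0]-AQ\operatorname{Cov}[c_2,z]\big).
$$

Under mean reversion, $\mathbf E[-z\mid z<0]=2.728$ and $\operatorname{Cov}[c_2,z]=77.18$. Moreover, $\theta_1-\theta_2>\mathbf E[z]>12>\Delta/T$, so case (b) of Proposition 3.3 does not arise. Uniqueness therefore holds for all load curves exactly when $AQ\le2.728/77.18\approx0.035$.

The peak load of 78,332 MW gives $Q<6.87\cdot10^8$ MWh. Uniqueness is thus guaranteed for $A\le5\cdot10^{-11}$ per euro. SW consider values up to $10^{-9}$, where it depends on the shape of the load curve.

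## 5. Concluding remarks

Under (C), the mean-variance problem with a random merit order is convex and uniquely solvable for all load curves and investment costs exactly when $AQ\gamma\le1$. In that range any local method that finds a KKT point finds the efficient portfolio. With two technologies, multiple optima can occur only without overcapacity.

The uniqueness criteria of Propositions 2.1 and 3.3 are exact as guarantees over all load curves. A particular load curve may still have a unique optimum when they fail. The classification for given investment costs is proved only for two technologies.

## Appendix A. Symbols and model notation

| Symbol | Meaning |
|---|---|
| $a_u,\ c_u,\ K_u$ | Investment cost, operating cost and capacity of technology $u$ |
| $T,\ Q,\ \bar D,\ \nu$ | Horizon, energy, peak load and load distribution |
| $R(x),\ H(x)$ | Duration and energy of load above level $x$ |
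| $X_S,\ p_S$ | Cost gap and risk-adjusted gap of $S$ |
| $A,\ \lambda$ | Risk aversion and multiplier of the capacity constraint |

## Appendix B. Mathematical Appendix

### Appendix B.1. The threshold for uniqueness

The following lemma turns a negative risk-adjusted gap into two global optima. In it, $H$, $V$ and $p_S$ are defined from a measure $\nu$ by the formulas of Section 2.2.

**Lemma B.1.** *Let $\nu$ be a measure on $[0,\bar D]$ with mass $T$ and first moment $Q\in(0,T\bar D)$. Suppose that $p_S(K)<0$ for some $S$ and some $K$ in the simplex $\Sigma=\{K\ge0:K(N)=\bar D\}$. Then every weak neighbourhood of $\nu$ contains the distribution of a smooth load curve with peak $\bar D$ and energy $Q$ for which $L$ is not convex on $\Sigma$ and, for some $a>0$, there are at least two efficient portfolios.*

*Proof.* **Step 1: smoothing.** Move $K$ slightly within $\Sigma$ so that $K>0$, the numbers $K(S')$ are pairwise distinct, and still $p_S(K)<0$.

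Approximate $\nu$ weakly by densities $f$ of mass $T$ that are smooth and positive on $[d_0,\bar D]$ and vanish elsewhere, with $d_0\downarrow0$. Their first moments tend to $Q$. They can be made equal to $Q$ by mixing in, with vanishing weight, a fixed smooth density of mass $T$ located below or above $Q/T$. Since $H$ converges pointwise, we may fix such an $f$ with $p_S(K)<0$ and $d_0<\min_uK_u$.

**Step 2: non-convexity.** Let $x_0=K(S)$. Take a smooth symmetric probability density $\psi$ supported in $[-1,1]$ with $\psi(0)>0$, and put $\psi_r(x)=r^{-1}\psi((x-x_0)/r)$. Fix $r$ with $[x_0-r,x_0+r]\subset(d_0,\bar D)$, and consider

$$
f_\delta=f+\epsilon(\psi_\delta-\psi_r),\qquad 0<\delta<r .
$$

Mass and first moment are unchanged, and the change in total variation is at most $2\epsilon$. Fix $\epsilon$ so small that, uniformly in $\delta$, the density $f_\delta$ is positive on $[d_0,\bar D]$, lies in the given neighbourhood, and keeps $p_S(K)$ below a negative constant.

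Let $e=e_u-e_v$ with $u\in S$ and $v\notin S$. By (2), the second derivative of $L$ at $K$ in direction $e$ is

$$
\sum_{S'}p_{S'}(K)\,f_\delta(K(S'))\,e(S')^2+A\operatorname{Var}\Big[\sum_{S'}X_{S'}R(K(S'))\,e(S')\Big].
$$

As $\delta\to0$, the term $S'=S$ tends to $-\infty$ and all other terms remain bounded. So $L$ is not convex on $\Sigma$ for small $\delta$.

**Step 3: two optima.** We use a standard convex envelope argument. The function $G(K)=L(K)-a\cdot K$ does not depend on $a$. Let $\check G$ be its convex envelope on $\Sigma$. As $G$ is continuous and not convex, some point $K^0$ in the relative interior has $\check G(K^0)<G(K^0)$.

By compactness and Carathéodory's theorem, there is a finite convex combination with positive weights such that

$$
K^0=\sum_iw_iK^i,\qquad \check G(K^0)=\sum_iw_iG(K^i).
$$

The $K^i$ cannot all coincide. Let $b$ be a subgradient of $\check G$ at $K^0$. Then $G(K)-b\cdot K\ge\check G(K^0)-b\cdot K^0$ on $\Sigma$, and averaging shows that equality holds at each $K^i$.

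Set $a_u=\Lambda-b_u$. On $\Sigma$, the minimizers of $L$ are then those of $G(K)-b\cdot K$. The partial derivatives of $G$ are bounded, so for large $\Lambda$ we have $a>0$ and $L$ is strictly increasing in each coordinate. Overcapacity is then never efficient, and all the $K^i$ are efficient. $\square$

*Proof of Proposition 2.1.* Assume statement 1. For feasible $K$ and $t<T$, put $k_u(t)=\min\{K_u/D(t),1\}$. Then $k(t)\in\mathcal K$ and

$$
V(K)=\int_0^TD(t)\,F_{k(t)}(c)\,dt .
$$

By (4), $p_S(K)\ge(1-AQ\gamma)\mathbf E[X_S]\ge0$. This also holds when $\mathbf E[X_S]=0$, since then $X_S=0$.

For feasible $K$ and $K'$, expanding the variance and using (2) and (3) gives

$$
L(K')-L(K)-\nabla L(K)\cdot(K'-K)=\sum_Sp_S(K)B_S+\frac A2\operatorname{Var}[V(K')-V(K)], \tag{B.1}
$$

where

$$
B_S=H(K'(S))-H(K(S))-H'(K(S))\big(K'(S)-K(S)\big)\ge0 .
$$

Hence $L$ is convex, which is statement 2, and every KKT point is efficient.

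Let $K$ and $K'$ be two KKT points. Then $L(K')=L(K)$ and $\nabla L(K)\cdot(K'-K)\ge0$. By (B.1), $V(K')-V(K)$ is almost surely constant.

Fix a merit order of positive probability. On this event, $V(K')-V(K)=c\cdot(q'-q)$, where $q$ and $q'$ are the non-random vectors of energies produced. Both sum to $Q$, so (C) forces $q=q'$. Thus $H(K(S))=H(K'(S))$ for every initial segment $S$ of the order. Since $H$ is strictly decreasing on $[0,\bar D]$,

$$
\min\{K(S),\bar D\}=\min\{K'(S),\bar D\}
$$

for these segments. The two portfolios therefore have the same dispatch at every time $t$.

This dispatch is also feasible for the componentwise minimum $K\wedge K'$. Consequently $K\wedge K'$ is a feasible portfolio with almost surely the same operating cost. Since $a>0$ and both portfolios are efficient, $K=K\wedge K'=K'$. This proves statement 3, which implies statement 4.

Now suppose that $AQ\gamma>1$. Choose $S$ and $k\in\mathcal K$ with

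$$
\mathbf E[X_S]+AQ\operatorname{Cov}[F_k(c),X_S]<0 .
$$

By continuity we may take $k(N)>1$. Put $d=Q/T$, $K=dk$ and $\bar D=d\,k(N)$, and let $\nu$ be the point mass $T$ at $d$. Then $V(K)=QF_k(c)$, so $p_S(K)<0$. By Lemma B.1, statements 2 and 4 fail. $\square$

For (5), note that $V(\bar De_u)=Qc_u$ and $\sum_{S\ni v,\,u\notin S}X_S=(c_u-c_v)^+$. At this portfolio (3) gives $\lambda=\varphi_u=a_u$, and (5) states that $\varphi_v\ge\lambda$.

### Appendix B.2. Explicit forms of the threshold

We use two known facts.

- **Hargé's inequality** (Hargé, 2004, Theorem 1.1). Let $\xi$ be a Gaussian vector, $w\ge0$ log-concave with $\mathbf E[w(\xi)]>0$, and $G$ convex. Put $b=\operatorname{Cov}[\xi,w(\xi)]/\mathbf E[w(\xi)]$. Whenever the expectations exist,
$$
\mathbf E[w(\xi)\,G(\xi-b)]\le\mathbf E[w(\xi)]\,\mathbf E[G(\xi)].
$$
- **Stein's identity.** If $(y,z)$ is Gaussian and $z$ is non-degenerate, then
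$$
\operatorname{Cov}[y,z^+]=\mathbf P(z>0)\operatorname{Cov}[y,z].
$$

*Proof of Proposition 2.2.* (a) By (C), the cost differences have a non-degenerate Gaussian distribution, so $\mathbf E[X_S]>0$ for all $S$. As a function of $c$, the gap $X_S$ is the positive part of a concave function and is therefore log-concave. The function $F_k$ is concave, being a minimum of linear functions. Since dispatch shares are non-negative and sum to one,

$$
F_k(c)\ge F_k(c-b)+\min_ub_u\quad\text{for every }b\in\mathbb R^n .
$$

Take $b=\operatorname{Cov}[c,X_S]/\mathbf E[X_S]$ and apply Hargé's inequality with $w=X_S$ and $G=-F_k$. All functions involved grow at most linearly, so the expectations exist. We obtain

$$
\frac{\mathbf E[X_SF_k(c)]}{\mathbf E[X_S]}\ \ge\ \frac{\mathbf E[X_SF_k(c-b)]}{\mathbf E[X_S]}+\min_ub_u\ \ge\ \mathbf E[F_k(c)]+\min_ub_u .
$$

Thus $\operatorname{Cov}[F_k,X_S]\ge\min_u\operatorname{Cov}[c_u,X_S]$. As $F_{e_u}(c)=c_u$, the formula for $\gamma$ follows.

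For positivity, observe that

$$
\operatorname{Cov}[c_1,c_2-c_1]+\operatorname{Cov}[c_2,c_1-c_2]=-\operatorname{Var}[c_1-c_2]<0 .
$$

By Stein's identity, $\operatorname{Cov}[c_u,(c_v-c_u)^+]<0$ for some $u\ne v$. Since $(c_v-c_u)^+$ is a sum of gaps, $\operatorname{Cov}[c_u,X_S]<0$ for some $S$.

(b) Let $\Phi_u$ be the distribution function of $c_u$, and put $w_S=\prod_{u\in S}\Phi_u\prod_{v\notin S}(1-\Phi_v)$. We have

$$
X_S=\int\mathbf 1\{c_u\le y<c_v\text{ for all }u\in S,\ v\notin S\}\,dy .
$$

Hence $\mathbf E[X_S]=\int w_S$, and $\operatorname{Cov}[c_u,X_S]\ge0$ for $u\notin S$. For $u\in S$,

$$
-\operatorname{Cov}[c_u,X_S]=\int w_S\,m_u,\qquad m_u(y)=\mathbf E[c_u]-\mathbf E[c_u\mid c_u\le y]=\sigma_u^2\frac{\Phi_u'(y)}{\Phi_u(y)} .
$$

The function $m_u$ is decreasing, whereas $w_S/w_{\{u\}}=\prod_{v\in S\setminus\{u\}}\Phi_v/(1-\Phi_v)$ is non-decreasing. Chebyshev's integral inequality for the measure $w_{\{u\}}(y)\,dy$ gives

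$$
\frac{\int w_Sm_u}{\int w_S}\le\frac{\int w_{\{u\}}m_u}{\int w_{\{u\}}}=\frac{\sigma_u^2\,\mathbf P(c_u=c_{(1)})}{\mathbf E[X_{\{u\}}]}=\frac{\sigma_u^2}{\mathbf E[c_{(2)}-c_{(1)}\mid c_u=c_{(1)}]} .
$$

So the maximum in (a) is attained at some $S=\{u\}$, and (b) follows.

(c) Here $F_k=c_1+(1-k_1)z^+-k_2z^-$ and $\operatorname{Cov}[z^+,z^-]=-\mathbf E[z^+]\mathbf E[z^-]<0$. Therefore $\operatorname{Cov}[F_k,z^+]\ge\operatorname{Cov}[c_1,z^+]$, with equality at $k=e_1$. The case of $z^-$ is symmetric.

In all three cases, the maximum in (4) is attained at some $k=e_u$. If $AQ\gamma>1$, then $p_S(\bar De_u)<0$ for some $u$ and $S$, whatever the load curve. Lemma B.1 now gives the last claim, because weak convergence of load distributions on $[0,\bar D]$ implies $L^1$-convergence of the load curves. $\square$

### Appendix B.3. Overcapacities

Let $\Gamma$ be the covariance matrix of $(z^+,z^-)$. It is positive definite, because $z$ has no atoms and takes both signs. Its off-diagonal entry is $-\mu_+\mu_-<0$.

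Put $g=1-H(K_1)/Q$ and $h=H(K_2)/Q$. Then (2) becomes $V=Q(c_2-gz^++hz^-)$, and

$$
p_1=\theta_1-AQ(\Gamma_{11}g+\mu_+\mu_-h),\qquad p_2=\theta_2+AQ(\mu_+\mu_-g+\Gamma_{22}h). \tag{B.2}
$$

Convexity gives $H(x)\le Q(1-x/\bar D)$ on $[0,\bar D]$, so $h\le g$ for feasible $K$. Also $Qg\le TK_1$.

The next lemma is a comparison argument of the kind used for M-functions (Rheinboldt, 1970).

**Lemma B.2.** *Let $K,K'\ge0$. Suppose that $\varphi_u(K)\le0$ whenever $K_u>0$, and that $\varphi_u(K')\ge0$ for $u=1,2$. Then $K\le K'$.*

*Proof.* Suppose that $I=\{u:K_u>K_u'\}$ is non-empty. For $u\in I$ we have $R(K_u)p_u(K)\ge a_u>0$. Hence $K_u<\bar D$ and

$$
p_u(K)\ge\frac{a_u}{R(K_u)}\ge\frac{a_u}{R(K_u')}\ge p_u(K').
$$

Put $\delta_u=H(K_u)-H(K_u')$, which is negative on $I$ and non-negative outside $I$. Since $p(K)-p(K')=A\Gamma\delta$, we obtain $\sum_{u\in I}\delta_u(\Gamma\delta)_u\le0$. But

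$$
\sum_{u\in I}\delta_u(\Gamma\delta)_u=\sum_{u,v\in I}\delta_u\Gamma_{uv}\delta_v+\sum_{u\in I,\ v\notin I}\delta_u\Gamma_{uv}\delta_v .
$$

The first sum on the right is positive and the second is non-negative, a contradiction. $\square$

*Proof of Proposition 3.1.* Let $\hat K$ minimize $L$ over $K\ge0$, without the capacity constraint. It satisfies $\varphi_u\ge0$ and $K_u\varphi_u=0$ for $u=1,2$. By Lemma B.2, it is the only solution of this system. Every KKT point with $\lambda=0$ therefore equals $\hat K$.

Suppose that (6) holds at $K$. Then $\varphi_1(K),\varphi_2(K)<0$, so Lemma B.2 gives $K\le\hat K$, and $K\ne\hat K$. Thus $\hat K$ is positive and has overcapacity. A KKT point $K'$ with $\lambda>0$ would satisfy $K'(N)=\bar D$ and, by the lemma, $\hat K\le K'$. This is impossible, so $\hat K$ is the only KKT point.

Suppose instead that (6) never holds. The sets

$$
U_u=\{x\in[0,\bar D]:\varphi_u(x,\bar D-x)<0\},\qquad u=1,2,
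$$

are relatively open and disjoint, with $\bar D\notin U_1$ and $0\notin U_2$. By connectedness they cannot cover $[0,\bar D]$. At a point outside both sets, Lemma B.2 gives $\hat K\le(x,\bar D-x)$. A KKT point with overcapacity would have $\lambda=0$ and equal $\hat K$, which is impossible. $\square$

*Proof of Proposition 3.2.* Let $W=\pi_-z^++\pi_+z^-$. Stein's identity gives $\operatorname{Cov}[c_u,W]=0$ for $u=1,2$. Hence $\operatorname{Cov}[z^+,W]=\operatorname{Cov}[z^-,W]$. Both equal $\operatorname{Var}[W]>0$, since $\pi_++\pi_-=1$. It follows that

$$
\pi_-p_1+\pi_+p_2=\pi_-\mu_++\pi_+\mu_--AQ(g-h)\operatorname{Var}[W]. \tag{B.3}
$$

(a) Condition (6) implies $p_u>a_u/T$ for $u=1,2$. As $g\ge h$, this contradicts (B.3) when (7) holds.

(b) Suppose that (6) holds at points $x_j$ for a sequence $A_j\to\infty$. By (B.3), $A_j(g-h)$ is bounded. Along $K=(x,\bar D-x)$, the difference $g-h$ is concave, vanishes at both ends and is not identically zero. It is therefore at least a positive multiple of $\min\{x,\bar D-x\}$.

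After passing to a subsequence and relabelling the technologies if necessary, $x_j=O(1/A_j)$. Then $g$ and $h$ are $O(1/A_j)$, and (B.2) gives

$$
p_1=A_jQ\pi_+\operatorname{Cov}[c_2,z]+O(1),\qquad p_2=-A_jQ\pi_-\operatorname{Cov}[c_2,z]+O(1).
$$

Both are positive, so $\operatorname{Cov}[c_2,z]=0$ and $p_2$ is bounded. Then $R(\bar D-x_j)p_2\to0$, contradicting (6). $\square$

### Appendix B.4. Uniqueness for given investment costs

*Proof of Proposition 3.3.* Expanding the variance gives

$$
L(K)-L(0,\bar D)=a_1K_1+a_2(K_2-\bar D)+Q\,\Psi(g,h), \tag{B.4}
$$

where

$$
\Psi(g,h)=-\theta_1g+\theta_2h+\frac{AQ}2\operatorname{Var}[hz^--gz^+].
$$

Put $\ell(x)=L(x,\bar D-x)$. Then

$$
\ell'(x)=\varphi_1-\varphi_2=\Delta-R(x)p_1+R(\bar D-x)p_2 .
$$

(a) By (B.2), $p_1$ is strictly decreasing in $x$, while $p_2$ is increasing and at least $\theta_2\ge0$. Thus $\ell'$ is strictly increasing on the initial interval where $p_1>0$, and positive afterwards. So $\ell$ has a unique minimizer. Together with Proposition 3.1, this proves uniqueness.

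We have $\ell'(0)=\Delta-T\theta_1$ and $\ell'(\bar D)>0$. If $\Delta<T\theta_1$, neither single-technology portfolio is efficient. Otherwise $x=0$ minimizes $\ell$, and $\varphi_1\ge\varphi_2=a_2>0$ there. Lemma B.2 then gives $\hat K\le(0,\bar D)$, which excludes overcapacity.

(b) For feasible $K$ we have $K_2-\bar D\ge-K_1$, $h\le g$ and $Qg\le TK_1$. By (B.4),

$$
L(K)-L(0,\bar D)\ge\Delta K_1-(\theta_1-\theta_2)Qg+\frac{AQ^2}2\operatorname{Var}[hz^--gz^+].
$$

The first two terms have a non-negative sum, and the last is positive if $K_1>0$. If $K_1=0$, capacity beyond $\bar D$ only adds cost.

(c) **Step 1: a step-shaped load.** Fix $\eta\in(0,1)$ and $\tau\in(0,T)$. Let load equal $d=Q/\tau$ for a time $\tau$ and zero otherwise, and require total capacity $(1+\eta)d$. Write $K_1=d\xi$ and $b=\Delta/\tau$. Without overcapacity, (B.4) divided by $Q$ becomes

$$
J_b(\xi)=b\xi+\Psi\big(\min\{\xi,1\},(\xi-\eta)^+\big),\qquad0\le\xi\le1+\eta .
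$$

Choose $b_0$ with $\Delta/T<b_0<\theta_1-\theta_2$. As $\eta\to0$, the function $J_{b_0}$ converges uniformly on $[0,1]$ to

$$
(b_0-\theta_1+\theta_2)\,\xi+\frac{AQ}2\operatorname{Var}[z]\,\xi^2 ,
$$

which is negative for small $\xi>0$. Fix $\eta$ so small that all minimizers of $J_{b_0}$ exceed $\eta$ and

$$
\theta_2+AQ\mu_+\mu_-\eta<0. \tag{B.5}
$$

The left side of (B.5) is the jump of $J_b'$ at $\eta$. Hence $\eta$ minimizes no $J_b$. Finally, choose $b_1>b_0$ so large that $J_{b_1}$ is strictly increasing.

**Step 2: smoothing.** Let $\alpha_j$ and $\omega_j$ be smooth positive probability densities on $[1/j,1+\eta]$ that converge weakly to unit masses at $1$ and $0$, respectively. For $b\in[b_0,b_1]$, put $\tau=\Delta/b<T$. Take the measure with density $\tau\alpha_j+(T-\tau)\omega_j$ and stretch the load axis by the factor $d_{j,b}$ that makes its first moment $Q$. The result is the distribution of a smooth load curve with peak $(1+\eta)d_{j,b}$.

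With $K_1=d_{j,b}\,\xi$, let $J_{j,b}(\xi)$ be the corresponding value of $(\ell(K_1)-\ell(0))/Q$. It is jointly continuous in $(b,\xi)$. Since $d_{j,b}\to Q/\tau$ uniformly in $b$, it converges to $J_b(\xi)$ uniformly in $(b,\xi)$. By compactness, the following statements hold for large $j$:

- The point $\eta$ minimizes no $J_{j,b}$.
- All minimizers of $J_{j,b_0}$ exceed $\eta$.
- All minimizers of $J_{j,b_1}$ are below $\eta$.

Consider the set of $b$ having a minimizer in $[0,\eta]$ and the set of $b$ having one in $[\eta,1+\eta]$. Both are closed and non-empty, and together they cover $[b_0,b_1]$. They therefore intersect. For some $b$ we obtain two minimizers $\xi'<\eta<\xi''$, with corresponding portfolios $K'$ and $K''$.

**Step 3: global optimality.** At $K'$ we have $g\le\eta+o(1)$ and $h=o(1)$ as $j\to\infty$. By (B.2) and (B.5), $p_2(K')<0$ for large $j$, so $\varphi_2(K')>0$. Minimality gives $\ell'\ge0$ there, so $\varphi_1(K')>0$ as well.

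Lemma B.2 yields $\hat K\le K'$. Also $\hat K\ne K'$, since $K_2'\varphi_2(K')>0$. Hence $\hat K$ is infeasible. Every KKT point thus has $\lambda>0$ and no overcapacity, and both $K'$ and $K''$ are efficient. $\square$

### Appendix B.5. The counterexample

*Proof of Proposition 3.4.* Here $\mu_\pm=(2\pi)^{-1/2}\approx0.3989$. Put $\rho=\kappa(1-2/\pi)/2$, so that $|\rho|<0.064$. Then

$$
\operatorname{Cov}[c_1,z^\pm]=\mp0.025+\rho,\qquad\operatorname{Cov}[c_2,z^\pm]=\pm0.475+\rho .
$$

Thus $\theta_2<-0.01$ and $\theta_1-\theta_2=0.95>\Delta/T=0.2$. Proposition 3.3(c) provides the load curve and the two optima.

Since $0<\Delta<T\mu_+$, condition (5) with $A=0$ fails for both technologies. So every cost-efficient portfolio is diversified.

The combination $0.95c_1+0.05c_2$ has a smaller variance than either $c_1$ or $c_2$. In the construction of Appendix B.4, $V/Q$ at $\xi=0.95$ is arbitrarily close to this combination in mean square, uniformly in $b$, when $\eta$ is small and $j$ is large. With this choice, no single-technology portfolio minimizes the variance.

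Let $M=\max\{c_1,c_2\}=c_1+z^+$. Expanding the conditional moments shows that (48) and (49) of SW are equivalent to

$$
a_1/T<\mu_++AQ\operatorname{Cov}[M,z^+],\qquad a_2/T<\mu_-+AQ\operatorname{Cov}[M,z^-].
$$

The right sides exceed $0.65$ and $0.20$, respectively, so both conditions hold.

For $\kappa=-7/20$, the two inequalities printed in their (42) read $0.364>0.080$ and $0.080<0.273$, after rounding. Their Appendix B.4 uses the conditions $l(0)<0$ and $f(0)\le0$ instead. By their (B.32) and (B.37),

$$
l(0)=-Q\operatorname{Cov}[c_1,z^+],\qquad f(0)=-TQ\operatorname{Cov}[c_1,z^-].
$$

For $\kappa=7/20$ we have $\rho>0.063$, so both quantities are negative. $\square$

## References

Ahmed, S., 2006. Convexity and decomposition of mean-risk stochastic programs. Mathematical Programming 106 (3), 433–446.

Crew, M., Fernando, C., Kleindorfer, P., 1995. The theory of peak-load pricing: A survey. Journal of Regulatory Economics 8 (3), 215–248.

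Edmonds, J., 1970. Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications. Gordon and Breach, 69–87.

Hargé, G., 2004. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probability Theory and Related Fields 130 (3), 415–440.

Lovász, L., 1983. Submodular functions and convexity. In: Mathematical Programming: The State of the Art. Springer, 235–257.

Maccheroni, F., Marinacci, M., Rustichini, A., Taboga, M., 2009. Portfolio selection with monotone mean-variance preferences. Mathematical Finance 19 (3), 487–521.

Rheinboldt, W., 1970. On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. Journal of Mathematical Analysis and Applications 32, 274–307.

Roques, F., Newbery, D., Nuttall, W., 2008. Fuel mix diversification incentives in liberalized electricity markets: A mean-variance portfolio theory approach. Energy Economics 30 (4), 1831–1849.

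Sunderkötter, M., Weber, C., 2009. Valuing fuel diversification in optimal investment policies for electricity generation portfolios. EWL Working Paper, University of Duisburg-Essen.

Sunderkötter, M., Weber, C., 2011. Mean-variance optimization of power generation portfolios under uncertainty in the merit order. EWL Working Paper 05/11, University of Duisburg-Essen.

Van Mieghem, J., 2007. Risk mitigation in newsvendor networks: Resource diversification, flexibility, sharing, and hedging. Management Science 53 (8), 1269–1288.
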